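# The Worst-Case Number of Non-Anticipativity Constraints in Multistage Stochastic Programs with Incomplete Scenario Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a minimum set of non-anticipativity constraints (NACs) can become when scenarios are removed from a multistage stochastic program. Suppose that $d$ endogenous parameters have $m$ outcomes each and are realized gradually, through a tree of pass/fail events. The full scenario set requires NACs on $d(m-1)m^{d-1}$ pairs of scenarios. We prove that, for fixed $m$, the worst subset requires $\Theta((2m-1)^d/d)$ pairs. For $m=2$ the worst case is asymptotic to $\frac{3\sqrt3}{2\pi}\,3^d/d$. An exponential increase also occurs for random samples, and we determine its order.

**Keywords:** Stochastic programming, Endogenous uncertainty, Non-anticipativity constraints, Extremal set theory

## 1. Introduction

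A scenario-based multistage stochastic program (MSSP) contains one copy of the decision variables for each scenario. Non-anticipativity constraints (NACs) force two copies to agree while the corresponding scenarios cannot be told apart. Under *endogenous* uncertainty, the length of this period depends on the decisions, so the NACs are conditional and often dominate the size of the model. Information may also arrive *gradually*, as when a drug passes through successive clinical trials.

Most NACs follow from others by transitivity. Christian et al. (2019) proposed the SNAC algorithm for finding the fewest scenario pairs on which NACs must be written, when realization is gradual and the scenarios form an arbitrary subset of a Cartesian product. One reason for using a subset is to obtain a smaller model. However, removing a scenario also destroys every chain of implications that passes through it. How many pairs can the minimum NAC set of a subset contain?

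We answer this question for $d$ parameters with a fixed number $m$ of outcomes each. The full set requires $d(m-1)m^{d-1}$ pairs, whereas the worst subset requires $\Theta((2m-1)^d/d)$. The main work is in the upper bound. For $m=2$ it gives the exact leading constant. For $m\ge3$ our upper and lower constants are explicit but do not coincide.

Section 1.1 discusses earlier work, and Section 2 gives the model and an example. The worst case is determined in Section 3. Section 4 treats random samples, and Section 5 concludes.

### 1.1. Review of the Literature on the Size of NAC Sets

For Cartesian scenario sets, Goel and Grossmann (2006) showed that it suffices to link scenarios that differ in one parameter. Colvin and Maravelias (2008) gave the corresponding reduction for clinical trials. For general scenario sets, Boland et al. (2016) characterized the minimal sufficient NAC sets and established their matroid structure. Other reduction procedures are due to Hooshmand and MirHassani (2016) and Apap and Grossmann (2017). Christian et al. (2019) treated gradual realization directly and reported the numbers of pairs needed for random samples. These works find a minimum set for a given instance. To our knowledge, its worst-case order of growth in $d$ has not been determined, even for $m=2$.

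For $m=2$ the problem is to maximize the number of subcubes of $\{0,1\}^d$ that meet a set in exactly two opposite vertices. Alon et al. (1985) solved an analogous problem for boxes in a Euclidean space of fixed dimension. Goldwasser and Hansen (2022) studied densities of prescribed configurations in subcubes of fixed dimension. The subcubes that matter here have dimension about $d/3$.

Our lower bound adapts the two-level construction for prime implicants due to Dunham and Fridshal (1959). The antichain argument used for prime implicants by Chandra and Markowsky (1978) also applies here, but it gives only $O(3^d/\sqrt d)$. To gain the remaining factor $\sqrt d$ we use random chains, as in Lubell (1966), and record where a chain leaves a monotone family, as in Ahlswede and Zhang (1990). The calculation in Section 4 parallels that of Bläsius et al. (2019) for minimal edges of random hypergraphs.

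## 2. Problem Formulation and Background

### 2.1. Gradual realization and sufficient NAC sets

A *realization tree* $T$ is a rooted tree in which every internal node $v$ has a left child $v^0$ and a right child $v^1$. Its $m\ge2$ leaves form the set $\Theta$ of outcomes of a parameter, and it has $N=2m-1$ nodes. We identify a node with the set of leaves below it. The event associated with an internal node reveals which child contains the true outcome.

There are $d$ parameters, each with tree $T$, and events of different parameters may occur in any order. The scenario set is a subset $S\subseteq\Theta^d$. A *state* is a vector $Q=(Q_1,\dots,Q_d)$ of nodes, identified with the box $\prod_iQ_i$. Coordinate $i$ is *free* in $Q$ if $Q_i$ is internal, and *fixed* otherwise. The nonempty sets $S\cap Q$ are the groups of indistinguishable scenarios.

A set of NACs is represented by a graph on $S$. Following Christian et al. (2019, Lemma 2), we call the graph *sufficient* if every nonempty $S\cap Q$ induces a connected subgraph. Let $\nu(S)$ be the least number of edges in a sufficient graph, and put
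$$M_T(d)=\max_{S\subseteq\Theta^d}\nu(S).$$
We write $M_2(d)$ when $m=2$. In all asymptotic statements $T$ is fixed and $d\to\infty$.

### 2.2. An Illustrative Example

In the manufacturing example of Christian et al. (2019), each of $d$ products passes through $m-1$ ordered stages. Outcome $j<m$ is a defect at stage $j$, and outcome $m$ is success. The internal nodes are $\{j,\dots,m\}$ for $j<m$, with left child $\{j\}$ and right child $\{j+1,\dots,m\}$. We call this the *manufacturing tree*.

Consider six products with one stage each, and write the scenarios as binary vectors. The full set of 64 scenarios requires the 192 edges of the cube. Now keep only the 30 vectors of weight two or four. Two of them are alone in their smallest common state if one dominates the other (90 pairs), or if they have equal weight and differ in two coordinates (120 pairs). All of these pairs must be linked. Thus discarding more than half of the scenarios raises the requirement to at least 210 pairs.

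## 3. The Worst Case over Scenario Subsets

### 3.1. Critical states

The *signature* of a scenario $x\in Q$ is the binary vector that records, for each free coordinate $i$, which child of $Q_i$ contains $x_i$.

**Definition 1.** A state $Q$ is *critical* if it has a free coordinate and the signatures occurring in $S\cap Q$ are exactly two complementary vectors.

The following lemma specializes the constructions of Boland et al. (2016) and Christian et al. (2019) to pass/fail events.

**Lemma 1.** *The number of critical states equals $\nu(S)$.*

*Proof.* In a critical state $Q$, a sufficient graph must join two scenarios with complementary signatures. The smallest state containing both is $Q$, so different critical states require different edges.

Conversely, choose one such edge for each critical state. We show by induction on $|Q|$ that $S\cap Q$ is connected. This is trivial if $Q$ has no free coordinate. Scenarios whose signatures agree in some coordinate lie in a smaller state inside $Q$, and are connected by induction. Suppose that $x$ and $y$ have complementary signatures. If a third signature occurs, it agrees with each of theirs somewhere. If not, $Q$ is critical and the chosen edge joins the two signature classes. In both cases $x$ and $y$ are connected. ∎

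For $S=\Theta^d$ the critical states are those with one free coordinate, so $\nu(\Theta^d)=d(m-1)m^{d-1}$. For $d=5$ and $m=4$ this is 3840, as reported in Table 2 of Christian et al. (2019).

### 3.2. Parameters with two outcomes

Let $S\subseteq\{0,1\}^d$. States are now subcubes, and a subcube is critical if it contains exactly two scenarios, at opposite vertices. In particular, no critical subcube properly contains another. The number of subcubes of dimension $k$ is $F_k=\binom dk2^{d-k}$. By Stirling's formula,
$$F:=\max_kF_k\sim\frac{3}{2\sqrt{\pi d}}\,3^d. \tag{1}$$

The plan is to shrink each critical subcube towards each of its two scenarios. This produces subcubes with a single scenario, whose supply is limited by Lemma 2. We must then bound the number of ways to grow such a subcube back. The key fact, Lemma 6, is that the coordinates available for growth on the two sides are almost disjoint.

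For $a\in S$ and $R\subseteq[d]$, let $[a;R]$ be the subcube through $a$ with free coordinates $R$. Let $a\oplus R$ be the vertex opposite to $a$ in it. We abbreviate $R\cup\{p\}$ to $R+p$ and define
$$\mathcal K_a=\{R:[a;R]\cap S=\{a\}\},\qquad U(a,R)=\{p\notin R:R+p\in\mathcal K_a\}.$$
The family $\mathcal K_a$ is closed under taking subsets. The subcube $[a;D]$ is critical exactly when $D$ is a minimal set outside $\mathcal K_a$.

By the *random chain* $W_d\supset\dots\supset W_0$ we mean the subcubes obtained by fixing the coordinates, in uniformly random order, to independent uniform values. Each $W_j$ is uniform among the subcubes of dimension $j$.

**Lemma 2.** $\displaystyle\sum_{a\in S}\ \sum_{\emptyset\ne R\in\mathcal K_a}\frac1{F_{|R|}}\le2.$

*Proof.* The event that $W_{|R|}=[a;R]$ and $a\notin W_{|R|-1}$ has probability $1/(2F_{|R|})$. On this event $[a;R]$ is the last member of the chain that meets $S$. That member determines $(a,R)$, so the events are disjoint. ∎

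Fix $L\ge1$ and put $\tau=\lceil L\sqrt d\,\rceil$. We take $d$ large. The estimates below may depend on $L$, but they are uniform in $S$.

Call $k$ *central* if $|k-d/3|\le\sqrt{d\ln d}$. By Hoeffding's inequality, at most $2\cdot3^d/d^2$ subcubes have a dimension that is not central.

**Definition 2.** An *arc* is a pair $e=(a,D)$ with $a\in S$ such that $[a;D]$ is critical and $|D|$ is central. Its *reverse* is the arc $\bar e=(a\oplus D,D)$. For $J\subseteq D$, the set of *available* coordinates is
$$A_e(J)=\{p\notin D:(D\setminus J)+p\in\mathcal K_a\}.$$

Let $\mathcal E$ be the set of arcs, so that
$$\nu(S)=|\mathcal E|/2+o(F/\sqrt d). \tag{2}$$
Whenever an arc is under consideration, we write $k=|D|$ and $n=d-k$. Let $A_{e,t}$ denote $A_e(J)$ for a uniformly random $t$-subset $J$ of $D$. For $p\notin D$ let $q_{e,t}(p)=\mathbb P(p\in A_{e,t})$. Since $A_e(J)$ grows with $J$, the set $A_{e,t}$ is stochastically increasing in $t$.

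We use the weights
$$w_t(z)=\prod_{s=1}^t\frac{n+s}{2z+2s},$$
which are decreasing and convex for $z\ge0$. For integer $z$, expanding the factorials gives
$$\frac{\binom kt}{F_{k-t}\binom{z+t}{t}}=\frac{w_t(z)}{F_k}\ge\frac{w_t(z)}{F}. \tag{3}$$
For $t\le4\tau$ we have $n=(2/3+o(1))d$ and $n+2t\le d$. Estimating factor by factor yields
$$w_t(n/2)=\exp\Big(-\frac{3t^2}{4d}+o(1)\Big)=\Omega(1), \tag{4}$$
$$w_t(n/2+y)\ge w_t(n/2)\exp(-2ty/n)\qquad(y\ge0), \tag{5}$$
$$w_t(n/2-y)\ge w_t(n/2)\,(1+2ty/d)\qquad(0\le y\le n/2). \tag{6}$$

**Lemma 3.** $\displaystyle\sum_{e\in\mathcal E}\sum_{t=2}^{4\tau}\mathbb E\,w_t(|A_{e,t}|)\le2F.$

*Proof.* Fix $a$ and a nonempty $R\in\mathcal K_a$. Consider the arcs $e=(a,D)$ with $D\supseteq R$ for which $J=D\setminus R$ has size between $2$ and $4\tau$. For $j\in J$, the set $R+j$ is a proper subset of $D$ and so belongs to $\mathcal K_a$. Hence
$$U(a,D\setminus J)=J\sqcup A_e(J). \tag{7}$$
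The sets $J$ form an antichain, so at most one of them is an initial segment of a given ordering of $U(a,R)$. Taking the ordering at random gives
$$\sum_J\binom{|A_e(J)|+|J|}{|J|}^{-1}\le1 .$$
Divide by $F_{|R|}$, sum over $(a,R)$, and apply Lemma 2 and (3). ∎

The next lemma shows that arcs with a common first scenario obstruct one another at their other ends.

**Lemma 4.** *There is $B=O(\sqrt{\ln d})$ with the following property. For every $a\in S$ and every chain $\mathcal C$ of subsets of $[d]$,*
$$\sum q_{\bar e,4\tau}(p)\le B,$$
*where the sum is over the arcs $e=(a,D)$ and coordinates $p\notin D$ with $D+p\in\mathcal C$.*

*Proof.* Let $(D,p)$ and $(D',p')$ be different pairs in the sum, with $V'=D'+p'\subseteq V=D+p$. Then $D\ne D'$. The scenarios $b=a\oplus D$ and $b'=a\oplus D'$ differ exactly on $D\triangle D'\subseteq V$. If $J\subseteq D$ misses $D\setminus D'$, then $b'\in[b;V\setminus J]$. Therefore
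$$p\in A_{\bar e}(J)\ \Longrightarrow\ J\cap(D\setminus D')\ne\emptyset,\qquad\text{where }|D\setminus D'|\le|V|-|V'|+1. \tag{8}$$

Put $\rho=16\tau/d\le1/2$. A random $4\tau$-subset of $D$ contains $j$ given elements with probability at most $\rho^j$. Discard the members of $\mathcal C$ that arise from no pair, and consider the contribution of a remaining member $V$.

- If $V$ arises from $r\ge2$ pairs, then for each of them (8) forces $J$ to contain the other $r-1$ coordinates $p'$. The contribution is at most $r\rho^{r-1}\le2\rho$.
- If $V$ arises from one pair and the next smaller member has size $|V|-g$, then the contribution is at most $(g+1)\rho\le2g\rho$.

Thus the smallest member contributes at most $1$. Every other member contributes at most $2\rho$ times the difference in size between it and the next smaller one. These differences add up to at most $2\sqrt{d\ln d}$, so we may take $B=1+4\rho\sqrt{d\ln d}$. ∎

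We apply Lemma 4 twice. The first application gives a rough bound on the number of available coordinates. Put $\kappa=(\ln d)^{3/4}$, and call an arc $e$ *regular* if
$$\mathbb P\big(|A_{e,4\tau}|>n/2+\kappa\sqrt d\,\big)\le1/8 .$$

**Lemma 5.** *All but $o(F/\sqrt d)$ arcs are regular.*

*Proof.* In this proof we omit the index $4\tau$. We first show that
$$\sum_{e\in\mathcal E}\sum_{p\notin D}q_e(p)\,q_{\bar e}(p)=O(BF). \tag{9}$$

Let $Q$ be a critical subcube of central dimension $k$, with arcs $e$ and $\bar e$. For a fixed coordinate $p$ of $Q$, let $Q^p$ be the subcube obtained by freeing $p$. Give the pair $(Q,p)$ the value $q_e(p)q_{\bar e}(p)$. Let $h$ be the least central integer. We say that the random chain *catches* $(Q,p)$ if $W_{k+1}=Q^p$ and $p$ is still free in $W_h$. This has probability $h/((k+1)F_{k+1})\ge1/(2F)$.

Given the chain, let $(Q_0,p_0)$ be a caught pair of largest dimension, if there is one. Every caught pair $(Q,p)$ has $Q\subseteq Q_0^{p_0}$.

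- If $p\ne p_0$, then $p_0$ is free in $Q$, so the two scenarios of $Q$ differ at $p_0$. One of them therefore lies in $Q_0$. Apply Lemma 4 to each of the two scenarios of $Q_0$, with $\mathcal C$ consisting of the sets of free coordinates of the $W_j$. The total value of these pairs is at most $2B$.
- If $p=p_0$, then $Q$ is obtained from some $W_j$ by fixing $p_0$. For each value of that coordinate these subcubes are nested, so at most one is critical. There are at most two such pairs.

The total value caught is thus at most $2B+2$. Taking expectations proves (9).

Since $q+q'-1\le qq'$ for $q,q'\in[0,1]$, pairing each arc with its reverse gives
$$\sum_e\mathbb E\big(|A_e|-n/2\big)=\frac12\sum_e\sum_{p\notin D}\big(q_e(p)+q_{\bar e}(p)-1\big)\le O(BF).$$
Next, keep only the terms with $3\tau<t\le4\tau$ in Lemma 3. By monotonicity in $t$, (4), (6) and $\tau^2\ge d$, we obtain
$$\sum_e\mathbb E\big(n/2-|A_e|\big)_+=O(F).$$
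Adding the two bounds gives $\sum_e\mathbb E(|A_e|-n/2)_+=O(BF)$. An arc that is not regular contributes at least $\kappa\sqrt d/8$ to this sum. The lemma follows because $B=o(\kappa)$. ∎

**Lemma 6.** *All but $o(F/\sqrt d)$ arcs satisfy*
$$\mathbb E|A_{e,\tau}|+\mathbb E|A_{\bar e,\tau}|\le n+d^{1/4}. \tag{10}$$

*Proof.* Let $\mathcal P$ be the set of pairs $(e,p)$ such that $e=(a,D)$ is regular, $p\notin D$ and $q_{e,\tau}(p)\ge1/2$. We will show that
$$Z:=\sum_{(e,p)\in\mathcal P}q_{\bar e,4\tau}(p)\le d^{o(1)}F/\sqrt d. \tag{11}$$

Let $(e,p)\in\mathcal P$ and $3\tau<t\le4\tau$. Call a $t$-subset $J$ of $D$ *usable* if

1. $J$ contains disjoint sets $J_1,J_2$ with $p\in A_e(J_1)\cap A_e(J_2)$, and
2. $|A_e(J)|\le n/2+\kappa\sqrt d$.

Choose $J$ uniformly, and then three disjoint $\tau$-subsets of $J$ uniformly. Let $X$ count how many of the three make $p$ available. Then $3/2\le\mathbb EX\le1+2\,\mathbb P(X\ge2)$, so the first condition holds with probability at least $1/4$. By regularity, the second fails with probability at most $1/8$. Hence at least $\frac18\binom kt$ sets are usable.

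For a usable $J$, put $R=(D\setminus J)+p$. Each $j\in J$ lies outside some $J_i$, and then $R+j\subseteq(D\setminus J_i)+p\in\mathcal K_a$. Together with (7), this shows that $R\in\mathcal K_a$ and
$$J\subseteq U(a,R)\subseteq U(a,D\setminus J)=J\sqcup A_e(J).$$

Now fix $(a,R)$, and consider all triples $(e,p,J)$ as above that produce it. In such a triple $J=D\setminus R$ is determined by $e$. Form a chain by adding the elements of $U(a,R)$ to $R$ in random order. It passes through $R\cup J=D+p$ with probability at least $\binom{|A_e(J)|+|J|}{|J|}^{-1}$. Taking expectations in Lemma 4 gives
$$\sum_{(e,p,J)}q_{\bar e,4\tau}(p)\binom{|A_e(J)|+|J|}{|J|}^{-1}\le B .$$

Divide by $F_{|R|}$ and sum over $(a,R)$. Here $|R|=k-t+1$, and $F_{k-t+1}\le2F_{k-t}$ because $k-t=(1/3+o(1))d$. Lemma 2 and (3) yield
$$\sum_{(e,p)\in\mathcal P}q_{\bar e,4\tau}(p)\sum_{t=3\tau+1}^{4\tau}\frac{w_t(n/2+\kappa\sqrt d\,)}{16F}\le2B .$$
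By (4) and (5), each weight is at least $\exp(-O(\kappa))=d^{-o(1)}$. This proves (11).

Finally, suppose that $e$ and $\bar e$ are both regular. If $q_{e,\tau}(p)+q_{\bar e,\tau}(p)-1$ is positive, then one of the two probabilities is at least $1/2$, and the expression is at most the other. Summing over $p$ and over these arcs gives
$$\sum\big(\mathbb E|A_{e,\tau}|+\mathbb E|A_{\bar e,\tau}|-n\big)_+\le2Z .$$
So at most $2Zd^{-1/4}=o(F/\sqrt d)$ of them violate (10). Lemma 5 accounts for the remaining arcs. ∎

**Theorem 7.** *As $d\to\infty$,*
$$M_2(d)\sim\frac{3\sqrt3}{2\pi}\cdot\frac{3^d}{d}.$$

*Proof.* Let $\mathcal E'$ be the set of arcs that satisfy (10). It is closed under reversal. For $e\in\mathcal E'$ and $2\le t\le\tau$, Jensen's inequality, monotonicity, (4) and (5) give
$$\tfrac12\big(\mathbb E\,w_t(|A_{e,t}|)+\mathbb E\,w_t(|A_{\bar e,t}|)\big)\ge w_t(n/2+d^{1/4})\ge(1-o(1))\exp\Big(-\frac{3t^2}{4d}\Big).$$
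By Lemma 3,
$$(1-o(1))\,|\mathcal E'|\,\sqrt d\;\Gamma_L\le2F,\qquad\text{where }\Gamma_L=\int_0^L\exp(-3y^2/4)\,dy .$$
Lemma 6 and (2) now give $M_2(d)\le(1/\Gamma_L+o(1))F/\sqrt d$. This holds for every $L\ge1$, and $\Gamma_L\to\sqrt{\pi/3}$ as $L\to\infty$. The upper bound follows from (1).

For the lower bound, let $r=\lfloor d/3\rfloor$, and let $S$ consist of the vectors of weight $r$ or $d-r$. Every subcube with exactly $r$ fixed ones and $r$ fixed zeros is critical. There are $d!/(r!\,r!\,(d-2r)!)$ of these, which is asymptotic to the stated value. ∎

### 3.3. Gradually realized parameters

For a node $v$ of $T$, let $\phi(v)$ and $\psi(v)$ be the numbers of right and left steps on the path from the root to $v$. Let $\Sigma$ be the covariance matrix of $(\phi(v),\psi(v))$ when $v$ is uniform among all $N$ nodes.

**Theorem 8.** *For every realization tree with $m$ leaves, $M_T(d)=\Theta((2m-1)^d/d)$. More precisely,*
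$$\frac{1}{2\pi\sqrt{\det\Sigma}}-o(1)\ \le\ \frac{d\,M_T(d)}{N^d}\ \le\ \frac{\sqrt3\,N}{2\pi\lfloor m/2\rfloor}+o(1).$$
*For the manufacturing tree, the constant on the left is $\sqrt3\,N/(\pi m(m-1))$.*

*Proof.* *Lower bound.* For a state $Q$, put $\Phi(Q)=\sum_i\phi(Q_i)$ and $\Psi(Q)=\sum_i\psi(Q_i)$. Let $\alpha$ and $\beta$ be integers nearest to the means of $\Phi$ and $\Psi$ over all states. Define
$$S=\{x\in\Theta^d:\Phi(x)=\alpha\ \text{ or }\ \Psi(x)=\beta\}.$$
Every $x\in Q$ has $\Phi(x)\ge\Phi(Q)$, with equality exactly when each $x_i$ is the leftmost leaf of $Q_i$. The same holds for $\Psi$ and the rightmost leaves. Hence a state with $(\Phi,\Psi)=(\alpha,\beta)$ is critical, unless it is one of the $m^d$ states with no free coordinate.

We count these states with the lattice local limit theorem (Bhattacharya and Rao, 1976, Section 22). Consider $d$ independent copies of a bounded random vector in $\mathbb Z^2$ with covariance $\Sigma$, such that the differences of its values generate $\mathbb Z^2$. The theorem states that their sum equals any given lattice point at bounded distance from its mean with probability $(1+o(1))/(2\pi d\sqrt{\det\Sigma})$. It applies here because the root and its children give the values $(0,0)$, $(0,1)$ and $(1,0)$. This proves the lower bound.

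In the manufacturing tree, $2\phi+\psi$ takes each of the values $0,\dots,N-1$ once, and $\psi$ is its parity. These two variables have variances $m(m-1)/3$ and $m(m-1)/N^2$. They are uncorrelated, because the reflection $u\mapsto N-1-u$ preserves parity. Hence $\det\Sigma=m^2(m-1)^2/(12N^2)$.

*Upper bound.* Among the $m-1$ internal nodes, choose $\lfloor m/2\rfloor$ whose depths have the same parity. The triples $\{v,v^0,v^1\}$ of the chosen nodes are disjoint. Complete them with singletons to a partition of the nodes of $T$. Products of parts then partition the states into *cells*.

Fix $S$ and a cell in which $j$ coordinates range over triples. Identify its $3^j$ states with the subcubes of $\{0,1\}^j$, and let $Q^*$ be its largest state. Map each scenario of $S\cap Q^*$ to its signature on those $j$ coordinates, and call the image $S'$. If a state $Q$ of the cell corresponds to the subcube $Q'$, then $S'\cap Q'$ is the image of $S\cap Q$. Consequently, if $Q$ is critical and $Q'$ has positive dimension, then $Q'$ is critical for $S'$.

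The fraction of critical states in the cell is therefore at most $f(j)=(M_2(j)+2^j)/3^j$, where $M_2(0)=0$. The function $f$ is bounded, and $f(j)\sim3\sqrt3/(2\pi j)$ by Theorem 7. For the cell of a uniformly random state, $j$ is binomial with mean $\mu=3\lfloor m/2\rfloor d/N$. By Hoeffding's inequality, $|j-\mu|\le d^{2/3}$ with probability $1-o(1/d)$. Thus
$$\frac{\nu(S)}{N^d}\le\mathbb Ef(j)=(1+o(1))\frac{3\sqrt3}{2\pi\mu},$$
as required. ∎

**Remark 1.** Christian et al. (2019) also describe a model in which the outcomes $1,\dots,m$ are tested one at a time, in any order. Every product of nonempty subsets of $\Theta$ is then a state. A pair $x,y$ must be linked if $\prod_i\{x_i,y_i\}$ contains no third scenario, and these pairs suffice by induction on Hamming distance. The proof above applies with the nonempty subsets of size at most two in place of the nodes. For the lower bound take $\phi=\min$ and $\psi=\max$. For the upper bound use the triple $\{1,2\},\{1\},\{2\}$. The worst case in this model is therefore $\Theta\big(\binom{m+1}{2}^d/d\big)$.

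## 4. Randomly Sampled Scenario Sets

The extremal sets above are highly structured, while the experiments of Christian et al. (2019) use random samples. We now show that sampling can also cause an exponential increase.

Let $S_\delta$ contain each scenario independently with probability $\delta$. Put $g(v)=1$ for a leaf and $g(v)=2|v^0||v^1|/|v|^2$ for an internal node. Let $\lambda=\sum_vg(v)$, so that $m<\lambda<N$. For the manufacturing tree,
$$\lambda=m+2\sum_{j=2}^m\frac{j-1}{j^2},$$
which equals $5/2$ when $m=2$.

**Theorem 9.** $\displaystyle\max_{0\le\delta\le1}\mathbb E\,\nu(S_\delta)=\Theta(\lambda^d/\sqrt d).$

*Proof.* Put $g(Q)=\prod_ig(Q_i)\le1$. Only $O(dm^d)=o(\lambda^d/\sqrt d)$ states have fewer than two free coordinates, and we may ignore them.

Any other state $Q$ contains $\frac12g(Q)|Q|^2$ unordered pairs with complementary signatures. It is critical if $S_\delta\cap Q$ is exactly one such pair. Conversely, if it is critical, then some such pair $x,y$ is present. In addition, every scenario is absent whose signature agrees with that of $x$ at the first free coordinate and with that of $y$ at the second. There are at least $|Q|/m^2$ such scenarios. With $z=\delta|Q|$, we obtain
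$$\tfrac12g(Q)\,z^2(1-\delta)^{|Q|}\le\mathbb P(Q\text{ is critical})\le\tfrac12g(Q)\,z^2\exp(-z/m^2). \tag{12}$$

Choose a state $Q$ with probability $g(Q)/\lambda^d$. Then $\ln|Q|$ is a sum of $d$ independent copies of a bounded, nonconstant random variable. By the Berry–Esseen theorem, it falls in any unit interval with probability $O(d^{-1/2})$. Grouping the states by $\lfloor\ln z\rfloor$ in (12) gives the upper bound, because $\sum_{j\in\mathbb Z}\exp\big(2j+2-\exp(j)/m^2\big)$ converges.

By Chebyshev's inequality and the pigeonhole principle, some interval $[u,u+1]$ within $O(\sqrt d)$ of the mean of $\ln|Q|$ has probability $\Omega(d^{-1/2})$. Take $\delta=\exp(-u)$, which is at most $1/2$ for large $d$. On this interval $1\le z\le3$ and $(1-\delta)^{|Q|}\ge\exp(-2z)$. The left side of (12) now gives the lower bound. ∎

## 5. Conclusions

Removing scenarios from an MSSP can increase the minimum number of linked scenario pairs by a factor that is exponential in the number of parameters. With gradual pass/fail realization, the full set requires $d(m-1)m^{d-1}$ pairs. A random sample of the least favorable density requires $\Theta(\lambda^d/\sqrt d)$ in expectation, and the worst subset requires $\Theta((2m-1)^d/d)$. These are sizes of optimal solutions, so they constrain every method that enforces non-anticipativity through a sufficient graph on the given scenarios.

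Two questions remain open. For $m\ge3$ we have not determined the leading constant, although for the manufacturing tree our bounds differ by a factor of at most $m$. Our upper bound also uses the fact that each event has two results, and it does not cover events with three or more.
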